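# Worst-case convergence of Benders decomposition for first-choice product line optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Mišić (2019) solve the linear relaxation of the first-choice product line design problem by Benders decomposition and prove that the method terminates. We study how long this can take. Suppose that the method starts from the empty product line, with the profit of each customer type bounded by that of the most profitable product the type would buy. Without side constraints, this initial bound is at most twice the value of the relaxation. For every fixed $\varepsilon>0$, we construct instances with $n$ products, no side constraints and polynomially bounded integer data on which the bound is still at least $2-\varepsilon$ times that value after $2^{\Omega(\sqrt n)}$ iterations. This holds for the greedy cuts of Bertsimas and Mišić, for all Pareto-optimal cuts, and for every choice of optimal master solutions. With a fixed number $P\ge4$ of distinct profits, the construction forces $\Omega(n^{P-3})$ iterations, while greedy cuts never need more than $O(Kn^P)$ for $K$ customer types. If all types instead start with the largest profit in the instance as their bound, greedy cuts can leave the bound too high by any constant factor for $2^{\Omega(\sqrt n)}$ iterations. Splitting the master variables by profit level reduces the worst case to $O(KPn)$ iterations.

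*Key words:* product line design; first-choice models; Benders decomposition; iteration complexity.

## 1. Introduction

In the first-choice product line design (PLD) problem, a firm selects which of $n$ candidate products to sell. Each of $K$ customer types ranks the products and buys its favorite among those on offer, or nothing. The firm seeks the selection with the largest expected profit.

Bertsimas and Mišić (2019) gave a strong mixed-integer formulation of this problem and a two-phase Benders method for solving it. The first phase solves the linear optimization (LO) relaxation, using a greedy algorithm to generate cuts. The method performs very well on conjoint data, and Khalid and Sturt (2025) have accelerated it with Pareto-optimal cuts.

The convergence guarantee of Bertsimas and Mišić is finite termination (their Proposition EC.5). There are reasons to hope for much more. The relaxation has polynomial size, each subproblem has a greedy solution, and the formulation of a single customer type is integral. We show that a polynomial guarantee is nevertheless impossible, even for a rough approximation of the relaxation. We make three contributions.

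1. **A tight factor of two.** Start from the empty product line, with the best constant bound on the profit of each type. Without side constraints, the first master problem is already within a factor of two of the relaxation. We show that $2^{\Omega(\sqrt n)}$ iterations may fail to improve this factor to $2-\varepsilon$, with either greedy or Pareto-optimal cuts. The instances have polynomially bounded integer data. Throughout these iterations, every master problem after the first has a unique optimum, so no tie-breaking rule helps. We also give lower bounds for looser initial bounds.

2. **The role of the number of distinct profits.** For a fixed number $P\ge4$ of distinct profits, the same construction forces $\Omega(n^{P-3})$ iterations with $K=O(n)$. Greedy cuts never need more than $O(Kn^P)$. For greedy cuts and $K=O(n)$, the worst-case exponent is therefore $P$ up to an additive constant.

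3. **A polynomial variant.** With one master variable for each customer type and profit level, constraint generation solves the same relaxation in $O(KPn)$ iterations.

Section 2 discusses earlier work. Section 3 describes the method and states the results, Section 4 builds the instances, and Section 5 concludes. All proofs are in the electronic companion that follows the references.

## 2. Literature review

Integer formulations of first-choice PLD were given by McBride and Zufryden (1988), Belloni et al. (2008) and Bertsimas and Mišić (2019), and were strengthened by Ma (2023) and Khalid and Sturt (2025). Aouad et al. (2018) showed that the integer problem is hard to approximate. That result does not apply to the relaxation, which is solvable in polynomial time.

The closest work concerns the Benders method itself. Akchen and Mišić (2021) extend it to decision forest models. Khalid and Sturt (2025) rewrite the dual subproblem with chain constraints, solve it faster, and characterize the cuts that are Pareto-optimal in the sense of Magnanti and Wong (1981). Our description of cuts by monotone sequences follows their viewpoint. These papers address the cost and strength of a single cut. We know of no published superpolynomial lower bound on the number of iterations for this problem.

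The first phase is a form of the cutting-plane method of Kelley (1960), which lacks good general convergence guarantees (see Dadush et al. 2020). An example attributed to Nemirovski shows that Kelley's method can take exponentially many steps (Nesterov 2004, Section 3.3.2). It uses a specially designed nonpolyhedral function and an unfavorable choice among many master optima. In our setting, every function must arise from a ranking, and the master must have no choice.

We borrow three general ideas. Forcing an algorithm through exponentially many states in sequence goes back to Klee and Minty (1972). Encoding arithmetic by small equations is standard in universality proofs, such as that of Průša and Werner (2015). Our polynomial variant combines the multicut principle of Birge and Louveaux (1988) with the decomposition by levels used in facility location by Cornuéjols et al. (1980).

## 3. Model and main results

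Section 3.1 recalls the relaxation and the Benders method. Section 3.2 describes the cuts. Sections 3.3 and 3.4 state our upper and lower bounds.

### 3.1. Background

Product $i$ has profit $\pi_i>0$. Let $\pi_{\max}$ be the largest profit and $P$ the number of distinct profits. Option $0$ is the no-purchase option, with $\pi_0=0$ and $x_0=1$.

Type $k$ has probability $\lambda^k>0$ and a ranking $\prec$ of the options. Its *list* $(i_1,\dots,i_\ell)$ consists of the products that it prefers to option $0$, favorite first. We assume that lists are nonempty, and write $\bar\pi_k$ for the largest profit on the list. For $\mathbf x\in[0,1]^n$, define

$$
G_k(\mathbf x)=\max\Big\{\sum_{s=1}^{\ell}\pi_{i_s}y_s:\ \mathbf y\ge\mathbf 0,\ \sum_{s=1}^{\ell+1}y_s=1,\ \ y_s\le x_{i_s}\text{ and }\sum_{q>s}y_q\le1-x_{i_s}\text{ for }s\le\ell\Big\}.
$$

Without side constraints, the relaxation of Bertsimas and Mišić has value

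$$
Z^*=\max_{\mathbf x\in[0,1]^n}\ \sum_{k=1}^K\lambda^kG_k(\mathbf x).
$$

A *Benders cut* for type $k$ is a function $\gamma+\sum_{j=0}^n\alpha_jx_j+\sum_{j=0}^n\beta_j(1-x_j)$ such that

$$
\boldsymbol\alpha,\boldsymbol\beta\ge\mathbf 0,\qquad \gamma+\alpha_j+\sum_{i\prec j}\beta_i\ge\pi_j\quad\text{for every option }j. \tag{1}
$$

By duality, $G_k$ is the minimum of its Benders cuts. A cut is *tight* at $\mathbf x$ if it equals $G_k$ there. It is *Pareto-optimal* if no different cut is at most as large throughout $[0,1]^n$. The *greedy cut* is the output of Algorithms 1 and 2 of Bertsimas and Mišić. Their Theorem 2 states that it satisfies (1) and is tight.

Their first phase (Algorithm 4) repeats the following iteration.

1. Solve the *master problem*: maximize $\sum_k\lambda^kt_k$ over $\mathbf x\in[0,1]^n$, with each $t_k$ at most every stored cut of type $k$.
2. For each $k$ with $t_k>G_k(\mathbf x)$, store a cut that is tight at $\mathbf x$. Stop if there is no such $k$.

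With no cuts the master is unbounded, so an initialization is needed. We impose $t_k\le T_k$ for constants $T_k\ge\bar\pi_k$. Every $\mathbf x$ is then optimal in the first master, and we take $\mathbf x=\mathbf 0$.

A *run* is any execution with this start, in exact arithmetic. We write $Z_j$ for the value of its $j$th master. The *model* of type $k$ is the minimum of $T_k$ and the stored cuts of that type.

### 3.2. The structure of cuts

For a sequence $\delta_1\le\dots\le\delta_{\ell+1}$, let

$$
\varphi_{\boldsymbol\delta}(\mathbf x)=\delta_1+\sum_{s=1}^{\ell}(\pi_{i_s}-\delta_s)_+\,x_{i_s}+\sum_{s=1}^{\ell}(\delta_{s+1}-\delta_s)(1-x_{i_s}).
$$

We call $\varphi_{\boldsymbol\delta}$ a *reduced cut* if all $\delta_s\in[0,\pi_{\max}]$, and a *trimmed cut* if all $\delta_s\in[0,\bar\pi_k]$.

Given a threshold $\tau>0$, call a product *high* if its profit exceeds $\tau$, and *low* otherwise. For each *stop* $s\in\{0,\dots,\ell+1\}$, define

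$$
f_{\tau,0}=1,\qquad f_{\tau,s}=1-x_{i_s}+\sum_{q\le s:\ i_q\text{ high}}x_{i_q}\quad(1\le s\le\ell),\qquad f_{\tau,\ell+1}=\sum_{q:\ i_q\text{ high}}x_{i_q}.
$$

We refer to $\ell+1$ as the *final stop*.

**Lemma 1.**

*(a) Reduced cuts are Benders cuts. Pareto-optimal cuts are trimmed. Greedy cuts are reduced, with every $\delta_s$ equal to zero or to a profit.*

*(b) We have*

$$
G_k(\mathbf x)=\int_0^{\pi_{\max}}\min_s f_{\tau,s}(\mathbf x)\,d\tau. \tag{2}
$$

*Every reduced cut has the form $\int_0^{\pi_{\max}}f_{\tau,s(\tau)}\,d\tau$, where $s(\tau)=|\{s:\delta_s\le\tau\}|$. It is tight at $\mathbf x$ exactly when $s(\tau)$ minimizes $f_{\tau,s}(\mathbf x)$ for almost every $\tau$.*

Greedy cuts are also trimmed if unlisted products are deleted from the subproblem before the greedy algorithm is applied.

### 3.3. Upper bounds

**Proposition 1.** *Without side constraints, if $T_k=\bar\pi_k$ for all $k$, then $Z_1\le2Z^*$.*

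**Proposition 2.** *A run with greedy cuts has at most $1+K\binom{n+P+1}{P}$ iterations.*

Formula (2) also suggests a different master. Let $p_1<\dots<p_P$ be the distinct profits, and let $p_0=0$. The *split master* has variables $t_{k,q}\le1$ and objective $\sum_{k,q}\lambda^k(p_q-p_{q-1})t_{k,q}$. Its cuts are $t_{k,q}\le f_{\tau,s}(\mathbf x)$, taken for the list of type $k$ and any $\tau\in(p_{q-1},p_q)$.

**Proposition 3.** *Constraint generation on the split master solves the relaxation in at most $1+KP(n+1)$ iterations.*

### 3.4. Lower bounds

Our main result shows that Propositions 1 and 2 leave little room for improvement.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ and all integers $M,B\ge1$, there is an instance without side constraints with the following properties.*

*(a) It has $n=O(M^2B/\varepsilon)$ products, $K=O(n)$ types and $P=M+3$ distinct profits. Profits are integers of size at most $n^2$, and the $\lambda^k$ are proportional to integers of size $O(n^{12})$. All lists but one have at most three products.*

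*(b) Every run with $T_k=\bar\pi_k$ and reduced cuts has more than $(B+1)^M$ iterations, and*

$$
Z_j\ge(2-\varepsilon)Z^*\qquad\text{for all }j\le(B+1)^M.
$$

*Each of these masters, except the first, has a unique optimal solution.*

Because the weights are polynomially bounded integers, the instance can also be read as a conjoint sample of polynomially many equally weighted respondents.

**Corollary 1.** *Fix $\varepsilon\in(0,1]$, and consider runs with $T_k=\bar\pi_k$ and reduced cuts. There are instance families on which every such run needs $2^{\Omega(\sqrt n)}$ iterations to bring the bound below $(2-\varepsilon)Z^*$. For each fixed $P\ge4$, there are families with $P$ distinct profits and $K=O(n)$ on which it needs $\Omega(n^{P-3})$.*

With one type and no side constraints, the initial bound $\bar\pi_1$ is exact. With two types, the slow behavior already appears if ties in the master are resolved unfavorably.

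**Corollary 2.** *For the same parameters, there is an instance with $K=2$, $n=O(M^2B/\varepsilon)$ and no side constraints on which some run with $T_k=\bar\pi_k$ and greedy cuts has $Z_j\ge(2-\varepsilon)Z^*$ for all $j\le(B+1)^M$.*

Looser initial bounds do not remove the difficulty in the following two cases.

**Theorem 2.** *Let $\varepsilon\in(0,1/4]$ and let $M,B\ge1$ be integers. For each statement below, there is an instance with $n,K=O(M^2B/\varepsilon)$, polynomially bounded integer data and no side constraints on which the statement holds for all $j\le(B+1)^M$.*

*(a) Every run with arbitrary constants $T_k\ge\bar\pi_k$ and trimmed cuts has $Z_j\ge(3/2-\varepsilon)Z^*$.*

*(b) Every run with $T_k=\pi_{\max}$ and greedy cuts has $Z_j\ge Z^*/\varepsilon$.*

## 4. Construction of the hard instances

One customer type has a long list, headed by a profitable product $z$ and followed by many cheap products. A rival type is valuable only when $z$ is absent. The firm cannot earn much from both.

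The master nevertheless predicts that it can, because each stored cut suggests that enough cheap products will substitute for $z$. We arrange for each new cut to refute only the current proposal. The proposals then run through all the states of a counter.

Throughout, let

$$
N=MB,\qquad L=\lceil2(M+3)/\varepsilon\rceil,\qquad r=2L,\qquad H=L^2,
$$

and let $Q$ be the smallest power of two greater than $3N$. Product $z$ has profit $L$, and a product $h$ has profit $H$. Every other product has a *level* $m\in\{0,\dots,M\}$ and profit $m+1$.

### 4.1. A counter made of covering constraints

A *state* is a vector $\mathbf a\in\{0,\dots,B\}^M$. States are ordered as numbers in base $B+1$, with $a_1$ the least significant digit. Digit $m$ is *full* if $a_m=B$. For any state except the last, the *pivot* is the pair $(m,a_m+1)$, where $m$ is the first digit that is not full.

Introduce variables $u_{m,d}$ for $1\le m\le M$ and $1\le d\le B$, also indexed by $v=(m-1)B+d$. A vector $\mathbf u$ *represents* $\mathbf a$ if $u_{m,a_m}\in[1/3,1/2]$ whenever $a_m>0$, and all its other entries are zero.

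An *$\mathbf a$-constraint* is an inequality $\sum_{m,d}A_{m,d}u_{m,d}\ge\Delta$ with $\Delta\in[3/8,1/2]$ and

$$
A_{m,d}=0\ \text{ if }d\le a_m,\qquad A_{m,d}\in[1,9/8]\ \text{ at the pivot},\qquad A_{m,d}\in[2,3]\ \text{ otherwise}.
$$

**Lemma 2.** *Let $c_1>0$ and $c_{v+1}\ge4c_v$ for all $v<N$. Fix a state $\mathbf a$, and impose one $\mathbf b$-constraint for each state $\mathbf b$ before $\mathbf a$. Then $\mathbf c^T\mathbf u$ has a unique minimizer over the feasible points of $[0,1]^N$, and this minimizer represents $\mathbf a$.*

**Example 1.** Take $M=2$, $B=1$ and $\mathbf c=(1,4)$. One possible sequence is the following.

| State | Minimizer | Constraint added |
|---|---|---|
| $(0,0)$ | $(0,0)$ | $u_1+2u_2\ge1/2$ |
| $(1,0)$ | $(1/2,0)$ | $u_2\ge1/2$ |
| $(0,1)$ | $(0,1/2)$ | $u_1\ge1/2$ |
| $(1,1)$ | $(1/2,1/2)$ | none |

When $u_2$ rises, its coefficient of two makes the first constraint slack. The first digit resets, and the work done on it must be repeated.

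### 4.2. Arithmetic with products of equal profit

Each $u_{m,d}$ is the $\mathbf x$-coordinate of an *input* product of level $m$. Further products are created by *gates*. The operands and new products of a gate all have the same level. We use three kinds of gates, writing $a,b$ for the operands and $w$ for the output.

- **Unit:** the equation $w=1$.
- **Complement:** the equation $a+w=1$.
- **Average:** seven new products, subject to

$$
\begin{gathered}
a+p+p'=1,\quad p+s=1,\quad p'+s=1,\\
b+q+q'=1,\quad q+s'=1,\quad q'+s'=1,\quad p+q+w=1.
\end{gathered}
$$

The last system gives $w=(a+b)/2$. Averaging a product with itself makes a copy of it.

Inputs and products created by gates are called *circuit products*. Every gate equation has the form $\sum_{i\in E}x_i=1$ with $|E|\le3$. Let $R(\mathbf x)$ be the sum of $|\sum_{i\in E}x_i-1|$ over all equations.

**Lemma 3.** *For each $\mathbf u\in[0,1]^N$, the equations have a unique solution $\mathbf X(\mathbf u)$. It is affine in $\mathbf u$ and has entries in $[0,1]$. If $\mathbf x$ has inputs $\mathbf u$, then $|x_i-X_i(\mathbf u)|\le2R(\mathbf x)$ for every circuit product $i$.*

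We extend $\mathbf X$ by $X_z=0$ and $X_h=1$.

At every level, we build all multiples of $1/Q$ in $[0,1]$ by repeated averaging. At level $m\ge1$, we also build $1-u_{m,B}$ and an *output product* $o_m$.

To obtain $o_m$, start from $w=0$. For $v=1,\dots,N$, replace $w$ by $(w+7b_v)/8$, using three averages. Here $b_v=u_v$ if $v$ belongs to digit $m$, and $b_v=0$ otherwise. It follows that

$$
\sum_{m=1}^M(H-m-1)X_{o_m}(\mathbf u)=\mathbf c^T\mathbf u,\qquad c_v=7\cdot8^{v-N-1}(H-m-1)\ \text{ for }v\text{ in digit }m. \tag{3}
$$

These costs satisfy $c_{v+1}\ge4c_v$ and $\sum_vc_v\le H$.

### 4.3. The long list

The long list begins with $z$ and continues with segments $1,\dots,M$. Segment $m$ contains, in order:

1. an *opening slot*, holding one blocker of level $0$;
2. for $d=B,B-1,\dots,1$, a *block* $d$, consisting of
   - $r$ copies of $u_{m,d}$,
   - a *first slot*, holding one blocker of level $0$,
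   - $r$ more copies of $u_{m,d}$, and
   - a *second slot*, holding one blocker of each level $1,\dots,m-1$;
3. $r$ *separators*, which are products of level $m$ with value $1/2$.

Number the slots $q=1,2,\dots$ along the whole list. There are $M(2B+1)<Q$ of them. The *blocker* of level $j$ in slot $q$ is the average of $q/Q$ and $1-u_{j,B}$, where $u_{0,B}$ is read as zero. Its value $x$ therefore satisfies

$$
1-x=\theta_q+\tfrac12u_{j,B},\qquad\text{where }\theta_q=\tfrac12(1-q/Q)\in(0,\tfrac12). \tag{4}
$$

Every copy, blocker and separator is the output of its own gate.

**Lemma 4.** *Let $\mathbf u^\circ$ represent a state $\mathbf a$ other than the last. Let $\varphi$ be a reduced cut of the long list that is tight at $\mathbf X(\mathbf u^\circ)$. Then $\varphi(\mathbf X(\mathbf u^\circ))<L$, and the inequality $\varphi(\mathbf X(\mathbf u))\ge L$ is equivalent to an $\mathbf a$-constraint on $\mathbf u$.*

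### 4.4. The customer types

Table 1 gives the types. Their probabilities are proportional to the weights shown. Here $W=5nH^2$, and $V$ is $H$ times the total weight of rows 3–8. We call the types in these rows *light*.

**Table 1. Customer types of the hard instance.**

| Row | One type for each | List | Weight |
|---|---|---|---|
| 1 | – | the long list | $HV$ |
| 2 | – | $(z,h)$ | $LV$ |
| 3 | equation $E$, of profit $\pi$ | $E$, in any order | $2W(H-\pi)$ |
| 4 | equation $E$ and $i\in E$ | $(i,h)$ | $W\pi_i$ |
| 5 | digit $m$ | $(o_m,h)$ | $1$ |
| 6 | product $i\ne h$ | $(i)$ | $H-\pi_i$ |
| 7 | product $i\ne h$ | $(i,h)$ | $\pi_i$ |
| 8 | – | $(h)$ | $1$ |

Rows 3 and 4 penalize violations of the equations, and row 5 supplies the costs (3). Rows 6 and 8 force the second iterate to be the all-ones vector. Row 7 cancels the later influence of row 6.

After two iterations, the master represents every type exactly except the first. Lemmas 2 and 4 then apply in alternation, and each iteration advances the counter by one.

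## 5. Conclusions

The finite convergence result of Bertsimas and Mišić cannot be strengthened to a polynomial bound. From the empty product line and the best constant bounds, $2^{\Omega(\sqrt n)}$ iterations give essentially the same worst-case guarantee as one iteration, even with Pareto-optimal cuts.

The formulation itself is strong on these instances: offering $z$ alone is within a factor $1+\varepsilon/2$ of the relaxation. The delay comes from combining all profit levels of a type in one cut, and separating the levels removes it.

Our lower bounds concern the unstabilized method in exact arithmetic, with the initializations stated. They do not describe its typical performance. It remains open whether $2^{\Omega(n)}$ iterations can be forced, and whether a constant number of types suffices when master optima must be unique.

---

# Electronic companion

## EC.1. Proofs

### EC.1.1. Proof of Lemma 1

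**Part (a).** Given a reduced cut, set $\gamma=\delta_1$, $\alpha_{i_s}=(\pi_{i_s}-\delta_s)_+$, $\beta_{i_s}=\delta_{s+1}-\delta_s$ and $\beta_0=\pi_{\max}$. Set all other multipliers to zero. This satisfies (1) and gives $\varphi_{\boldsymbol\delta}$, since $x_0=1$.

Conversely, take any solution of (1). Put $\delta_s=\gamma+\sum_{q<s}\beta_{i_q}$ and $\nu_s=(-\delta_s)_+$. Then $\alpha_{i_s}\ge(\pi_{i_s}-\delta_s)_+$ and $\alpha_0\ge\nu_{\ell+1}$, and unlisted products contribute nonnegative terms. On $[0,1]^n$, the cut is therefore at least

$$
\varphi_{\boldsymbol\delta}(\mathbf x)+\nu_{\ell+1}=\varphi_{\boldsymbol\delta+\boldsymbol\nu}(\mathbf x)+\sum_{s=1}^{\ell}\nu_{s+1}x_{i_s}\ \ge\ \varphi_{\boldsymbol\delta+\boldsymbol\nu}(\mathbf x).
$$

Truncating $\boldsymbol\delta+\boldsymbol\nu$ from above at $\bar\pi_k$ increases no term. Thus every Benders cut is at least some trimmed cut, and a Pareto-optimal cut must equal one.

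Now consider the greedy cut. Algorithm 2 of Bertsimas and Mišić sets $\gamma$, and each partial sum $\delta_s$, to the profit of some option. It sets $\alpha_{i_s}$ to either $0$ or $\pi_{i_s}-\delta_s$, so (1) gives $\alpha_{i_s}=(\pi_{i_s}-\delta_s)_+$.

The preference constraint of option $0$ always has zero slack, and their Algorithm 1 records the most preferred tight constraint. Hence $\alpha_j=\beta_j=0$ for every unlisted product $j$. Finally, $\alpha_0=0$, because the bound $y_0\le1$ is never strictly the most restrictive one. So the cut is reduced.

**Part (b).** We have $s(\tau)=0$ for $\tau<\delta_1$, and $s(\tau)=s$ on $[\delta_s,\delta_{s+1})$. Product $i_q$ appears in the sum over high products exactly when $\delta_q\le\tau<\pi_{i_q}$. Integrating gives $\varphi_{\boldsymbol\delta}=\int f_{\tau,s(\tau)}\,d\tau$.

By duality and the proof of part (a), $G_k$ is the minimum of its reduced cuts. It is therefore at least the right side of (2). For the reverse inequality, every feasible $\mathbf y$ puts mass at most $f_{\tau,s}(\mathbf x)$ on high products, for each $s$. The integral of this mass over $\tau$ is the profit of $\mathbf y$. This proves (2), and the tightness criterion follows. □

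### EC.1.2. Proofs of Propositions 1–3

For Proposition 1, set every $x_i=1/2$. Then $f_{\tau,s}\ge1/2$ for all $s$ and all $\tau<\bar\pi_k$. By (2), $Z^*\ge\frac12\sum_k\lambda^k\bar\pi_k=\frac12Z_1$.

For Proposition 2, every iteration but the last stores a new cut. A greedy cut is determined by a nondecreasing sequence of length $\ell+1\le n+1$ with $P+1$ possible values. Each type has at most $\binom{n+P+1}{P}$ such sequences.

For Proposition 3, the functions $f_{\tau,s}$ do not depend on $\tau$ within $(p_{q-1},p_q)$. By (2), the split master with all its cuts is the relaxation. Apart from the initial bounds, it has at most $KP(n+1)$ cuts. □

### EC.1.3. Proof of Lemma 2

For each $m$ with $a_m>0$, call $v_m=(m,a_m)$ *active*, and define

$$
\mathbf b^m=(B,\dots,B,\ a_m-1,\ a_{m+1},\dots,a_M).
$$

This state precedes $\mathbf a$ and has pivot $v_m$. Write its constraint as $\sum_vA^m_vu_v\ge\Delta^m$. Its coefficients vanish at every index below $v_m$ and at every other active index.

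Set $u^*_{v_m}=\Delta^m/A^m_{v_m}\in[1/3,1/2]$, and set all other entries to zero. Then $\mathbf u^*$ represents $\mathbf a$ and satisfies each $\mathbf b^m$-constraint with equality.

**Feasibility.** Let $\mathbf b$ precede $\mathbf a$, and let $m$ be the most significant digit in which they differ. Then $b_m<a_m$. If $v_m$ is the pivot of $\mathbf b$, then $\mathbf b=\mathbf b^m$. Otherwise, the coefficient of $u_{v_m}$ in the $\mathbf b$-constraint is at least $2$. Its left side at $\mathbf u^*$ is then at least $2/3>\Delta$.

**Optimality and uniqueness.** Give the $\mathbf b^m$-constraint the multiplier $\mu_m=c_{v_m}/A^m_{v_m}\in(0,c_{v_m}]$, and give all other constraints multiplier zero. Active variables have zero reduced cost. For an inactive index $w$,

$$
\sum_m\mu_mA^m_w\le3\sum_{v<w}c_v<c_w,
$$

so its reduced cost is positive. Hence $\mathbf u^*$ is optimal. By complementary slackness, every optimum vanishes at the inactive indices and makes each $\mathbf b^m$-constraint tight. It therefore equals $\mathbf u^*$. □

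### EC.1.4. Proof of Lemma 3

We process the gates in order of creation. The equations of an average gate have the unique solution

$$
p=p'=\frac{1-a}2,\quad s=\frac{1+a}2,\quad q=q'=\frac{1-b}2,\quad s'=\frac{1+b}2,\quad w=\frac{a+b}2.
$$

These values are affine in the operands and lie in $[0,1]$. The same is true for the other two gates.

For the error bound, let $e_1,e_2,e_3$ be the signed residuals of the first three equations at $\mathbf x$. Then

$$
2p=1-a+e_1+e_2-e_3,\qquad 2p'=1-a+e_1-e_2+e_3,\qquad s=1-p+e_2.
$$

Analogous formulas hold for $q,q',s'$, and $w$ equals $1-p-q$ plus the last residual. So each new product differs from its value in $\mathbf X(\mathbf u)$ by at most the larger operand error plus twice the total absolute residual of the gate. This also holds for the other gates. Induction gives the bound $2R(\mathbf x)$. □

### EC.1.5. Proof of Lemma 4

Call the part of the long list before segment 1 its *head*. The only property of the head that we use is that its products have value zero under $\mathbf X$. We find the minimizing stops at $\mathbf X(\mathbf u^\circ)$ and evaluate their functions at a general point $\mathbf X(\mathbf u)$.

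**Case 1: $\tau<1$.** All products are high. Stop $0$, the stops in the head and the stop at the first blocker have value $1$ for every $\mathbf u$. All other stops have value greater than $1$. These thresholds contribute the constant $1$.

**Case 2: $\tau>M+1$.** Only products in the head can be high, so the final stop has value $0$ for every $\mathbf u$. Every listed product has value less than $1$ at $\mathbf X(\mathbf u^\circ)$, so all other stops have positive value. These thresholds contribute $0$.

**Case 3: $m<\tau<m+1$, with $1\le m\le M$.** A circuit product is high exactly when its level is at least $m$. By (4), the stop at a blocker in slot $q$ of segment $m$ has the value

$$
\begin{aligned}
&\theta_q&&\text{in the opening slot},\\
&\theta_q+r\,u_{m,d}+2r\sum_{e>d}u_{m,e}&&\text{in the first slot of block }d,\\
&\theta_q+\tfrac12u_{j,B}+2r\sum_{e\ge d}u_{m,e}&&\text{in the second slot of block }d,\text{ for level }j.
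\end{aligned}
$$

At $\mathbf u^\circ$, every other stop is strictly worse than the opening slot, whose value is below $1/2$:

- Stop $0$ and the stops in the head have value $1$.
- Blockers in earlier segments have a larger $\theta$.
- A stop at a copy or a separator has value at least $1/2$, since these products have value at most $1/2$.
- A stop after segment $m$ counts the separators of that segment, so its value is at least $r/2$.

Blocks $d\le a_m$ are also excluded, since their stops include $r\,u^\circ_{m,a_m}\ge r/3$. In the remaining blocks, the terms in $u_{m,\cdot}$ vanish at $\mathbf u^\circ$.

The numbers $\theta_q$ decrease in steps of $1/(2Q)\le1/8$. The term $\frac12u^\circ_{j,B}$ is at least $1/6$ if digit $j$ is full, and is zero otherwise. The minimizing stops are therefore as follows.

- If digit $m$ is full, the minimizer is the opening slot.
- If $m$ is the first digit that is not full, the minimizer is the first slot of block $a_m+1$.
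- Otherwise, the minimizers are the blockers in the second slot of block $a_m+1$ whose digit $j$ is not full.

**Summing the cases.** By Lemma 1(b),

$$
\varphi(\mathbf X(\mathbf u))=\kappa+r\sum_{m,d}A_{m,d}u_{m,d},\qquad 1\le\kappa\le1+M/2\le L/4.
$$

The copies contribute $0$ to $A_{m,d}$ if $d\le a_m$, $1$ at the pivot, and $2$ otherwise. The blockers add nonnegative amounts that total at most $M/(2r)\le1/8$. They add only to coefficients $A_{j,B}$ with $a_j<B$.

Thus $\varphi(\mathbf X(\mathbf u))\ge L$ is an $\mathbf a$-constraint with $\Delta=(L-\kappa)/r\in[3/8,1/2]$. Moreover, $\varphi(\mathbf X(\mathbf u^\circ))=\kappa<L$. □

### EC.1.6. Proof of Theorem 1

**Size.** Each level has $O(N+Br)$ gates, so $n=O(M^2B/\varepsilon)$. There are at most $n$ equations, so $K=O(n)$. The profits are $1,\dots,M+1,L,H$. Since $n\ge r$, we have $H\le n^2$, $W=O(n^5)$ and $V=O(n^{10})$. This proves part (a).

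For part (b), we use the weights of Table 1 without normalizing them.

**The short lists.** By (2), a list $E$ whose products all have profit $\pi$ satisfies

$$
G(\mathbf x)=\pi\min\Big\{1,\sum_{i\in E}x_i\Big\}. \tag{EC.1}
$$

A list $(i,h)$ satisfies

$$
G(\mathbf x)=\min\{\pi_ix_i+Hx_h,\ H-(H-\pi_i)x_i\}. \tag{EC.2}
$$

**Iteration 1.** At $\mathbf x=\mathbf 0$, every type has $t_k>G_k(\mathbf 0)=0$, and the final stop is the unique minimizer. Each type therefore stores the cut $\sum_s\pi_{i_s}x_{i_s}$, which we call its *zero cut*.

The models of all equal-profit lists now equal (EC.1). Because of the separators, the zero cut of the long list is at least $L$ at every point $\mathbf X(\mathbf u)$.

**Iteration 2.** All models are nondecreasing, and every product has a singleton list. The unique optimum is therefore $\mathbf x=\mathbf 1$. The long list earns $L$ there, so it stores no cut.

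Each list $(i,h)$ stores a cut. For $\tau<\pi_i$, its minimizing stops have the constant function $1$. For $\pi_i<\tau<H$, the only minimizing function is $1-x_i$. The cut is thus $H-(H-\pi_i)x_i$, and the model becomes (EC.2). From now on, every model except that of the long list is exact.

**The later iterations.** We prove by induction that the masters from iteration 3 onward have unique optima $\mathbf X(\mathbf u^*)$, with $\mathbf u^*$ representing each state in turn.

Suppose that the states before $\mathbf a$ have been visited. By Lemma 4, the long list has stored one cut for each of them, in addition to its zero cut. Let $\mathbf u^*$ be the minimizer in Lemma 2 for the corresponding constraints and the costs (3).

Every master optimum has $x_h=1$, because all models are nondecreasing in $x_h$ and row 8 is strictly increasing in it. Fix $x_h=1$. Let $\omega(\mathbf x)\ge0$ be the amount by which the model of the long list falls short of $L$.

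Rows 6 and 7 sum to a constant. For rows 3 and 4, we use the identity $2\min\{1,y\}-y=1-|y-1|$. The master objective is then a constant minus

$$
\mathcal L(\mathbf x)=HV\omega(\mathbf x)+LV(H-L)x_z+W\sum_E\pi_E(H-\pi_E)\Big|\sum_{i\in E}x_i-1\Big|+\sum_m(H-m-1)x_{o_m},
$$

where $\pi_E$ is the common profit in equation $E$. In particular, $\mathcal L(\mathbf X(\mathbf u^*))=\mathbf c^T\mathbf u^*$.

Now take any $\mathbf x$ with $x_h=1$. Let $\mathbf u$ be its inputs, and write $\omega=\omega(\mathbf x)$ and $\rho=x_z+R(\mathbf x)$. Since $V\ge W$,

$$
\mathcal L(\mathbf x)\ge W(\omega+\rho)+\sum_m(H-m-1)x_{o_m}. \tag{EC.3}
$$

By Lemma 3, $\|\mathbf x-\mathbf X(\mathbf u)\|_\infty\le2\rho$. Every coefficient of a reduced cut has absolute value at most $H$. So $\mathbf u$ violates each stored counter constraint by at most $\xi=\omega+2nH\rho$.

Raise every entry of $\mathbf u$ by $\xi$, stopping at $1$. The resulting point is feasible. Indeed, each constraint has nonnegative coefficients, a pivot coefficient of at least $1$, and a right side below $1$. Hence $\mathbf c^T\mathbf u\ge\mathbf c^T\mathbf u^*-H\xi$. Combining this with (3) and (EC.3) gives

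$$
\mathcal L(\mathbf x)\ge\mathbf c^T\mathbf u^*+(W-H)\,\omega+(W-2nH^2-2MH)\,\rho. \tag{EC.4}
$$

Both coefficients are positive. An optimum therefore has $\omega=\rho=0$. It equals $\mathbf X(\mathbf u)$ for some feasible $\mathbf u$, and Lemma 2 forces $\mathbf u=\mathbf u^*$. This completes the induction over all $(B+1)^M$ states.

**The gap.** We measure values in units of $HV$. At each iterate $\mathbf X(\mathbf u^*)$, the models of rows 1 and 2 contribute $L$ each, so the master value is at least $2L$. The first two master values are no smaller.

At any $\mathbf x$, the true contribution of row 1 is at most $M+1+Lx_z$. By (EC.2), row 2 contributes at most $L-(L-1)x_z$. The light types contribute at most $1$ in total. Hence $Z^*\le L+M+3$, and

$$
\frac{Z_j}{Z^*}\ge\frac{2L}{L+M+3}\ge2-\frac{2(M+3)}L\ge2-\varepsilon.
$$

Offering $z$ alone earns at least $L\ge Z^*/(1+\varepsilon/2)$, as claimed in Section 5. □

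### EC.1.7. Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 first with $B=1$ and $M\to\infty$, and then with $M=P-3$ and $B\to\infty$.

For Corollary 2, keep all products but only rows 1 and 2 of Table 1. Take the iterates of a greedy run on the full instance. At each of them, the models of both remaining types attain their bounds $T_k$. Each iterate is thus optimal for the two-type master, and it generates the same cuts for these types. The gap calculation is unchanged. □

### EC.1.8. Proof of Theorem 2

**Part (a).** Add a product $z'$ of profit $L$ directly after $z$ on the long list, with $X_{z'}=0$. Give it its own types in rows 2, 6 and 7.

As before, iteration 1 stores the zero cuts, iteration 2 has $\mathbf x=\mathbf 1$, and the lists $(i,h)$ become exact. Singleton lists are exact after iteration 1.

Every other list begins with two products of profit $\bar\pi_k$. At $\mathbf x=\mathbf 1$ and for $\tau<\bar\pi_k$, its only minimizing stops are $0$ and $1$, and both have the constant function $1$. Its only tight trimmed cut is therefore the constant $\bar\pi_k$. If $T_k>\bar\pi_k$, this cut is stored in iteration 2.

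The induction of Section EC.1.6 now applies with $\rho=x_z+x_{z'}+R(\mathbf x)$. In units of $HV$, the master value is at least $3L$. Adding the bounds on the true contributions gives $Z^*\le2L+M+4$. The ratio is at least $3/2-\varepsilon$.

**Part (b).** Modify the instance as follows.

- Set $H=L$, so that $H\ge8(M+3)$. Delete $z$ and row 2.
- Begin the long list with new products $g_1,g_2,g_3$ of profit $1$, with $X_{g_j}=0$.
- Give each circuit product $i$ a new *partner* $i'$ of the same profit, with $X_{i'}=1$.
- Use rows 6 and 7 only for circuit products. Give each $g_j$ and each partner a light singleton type of weight $1$. Define $W$ and $V$ as before, counting these types as light.
- Add a *partner type* with list $(i,i')$ and weight $4V$ for each circuit product $i$.
- Give the long list weight $5nHV$.

We need two facts about lists that do not contain $h$.

*Fact 1.* Suppose that $i$ is the first listed product with $x_i=1$, and that all listed products up to $i$ have profit $\pi$. Then the greedy cut is $H-(H-\pi)x_i$.

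To see this, note that the greedy algorithm processes $h$ first and records the preference constraint of $i$. So $\delta_s=H$ at all positions after $i$. All purchases go to products up to $i$, so $\gamma=\pi=G_k(\mathbf x)$. Tightness then forces $\beta_j=0$ for each $j$ before $i$.

*Fact 2.* Suppose that all listed products have profit $\pi$, and that their values lie in $(0,1)$ and sum to more than $1$. Then Lemma 1(b) shows that the only tight reduced cut is the constant $\pi$.

**Iterations 1 and 2.** The iterates are again $\mathbf 0$ and $\mathbf 1$. The singleton lists and the lists $(i,h)$ become exact. Every other list stores the cut of Fact 1 for its first product.

**Iteration 3.** We have $x_{g_2}=1$ and $x_{i'}=1$ for all partners, because the objective is strictly increasing in these coordinates.

The model of a partner type of profit $\pi$ is maximized at $(x_i,x_{i'})=(1-\pi/H,\,1)$, with value at least $16\pi/9$. All these maxima can be attained together with $x_{g_1}=0$, and the model of the long list then equals its bound $H$.

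The light types contribute between $0$ and $V$ in total. At a master optimum, every other model is therefore within $1/4$ of its maximum. In particular, $x_{g_1}<1$, and each partner model exceeds $3\pi/2$. The latter forces $1/2<x_i<1$ for every circuit product $i$.

Each list in row 3 with at least two products now has a model value above $\pi$. By Fact 2, it stores the constant $\pi$ and becomes exact. By Fact 1, each partner type stores $H-(H-\pi)x_{i'}$, and the long list stores $H-(H-1)x_{g_2}$.

**Iteration 4.** We have $x_{g_3}=1$ by strict monotonicity. Each partner model is now maximized at $x_i=x_{i'}=H/(H+\pi)$, again with value at least $16\pi/9$. The same comparison gives $x_{g_1},x_{g_2}<1$ and $x_i,x_{i'}\in(1/2,1)$.

The partner types store the constant $\pi$ and become exact. The long list stores $H-(H-1)x_{g_3}$.

**The later iterations.** All short lists are now exact. Every optimum has $x_h=1$ and all $x_{i'}=1$, so the partner types contribute a constant.

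Let $\zeta=x_{g_1}+x_{g_2}+x_{g_3}$. The three cuts $H-(H-1)x_{g_j}$ equal $L$ at every point $\mathbf X(\mathbf u)$, and they imply $\omega\ge\zeta$. The first two terms of $\mathcal L$ are replaced by

$$
5nHV\omega-\zeta\ \ge\ W(\omega+\zeta).
$$

Thus (EC.3) holds with $\rho=\zeta+R(\mathbf x)$. Lemma 4 holds for the new head, so the induction of Section EC.1.6 runs from iteration 5.

In units of $5nHV$, the master value stays at least $L$. The long list truly earns at most $M+1$, and all other types together earn at most $1$. The ratio is at least $L/(M+2)\ge1/\varepsilon$. □
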